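# Minimax rates for extremal linear quantile regression with Weibull-type tails and no second-order condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the linear quantile model of He, Wang and Tong (2020), the conditional cumulative hazards are asymptotically proportional, with a factor $K(\mathbf x)$. We determine when this assumption can replace a second-order condition on the tail. The design is compact and of fixed dimension. The local Weibull exponent of the baseline stays in a fixed interval and tends to $\theta$ at an unspecified speed, and proportionality holds with relative error $a(t)$ at tail probability $e^{-t}$. Suppose that $a(2t)/a(t)$ is bounded below. If $\theta$ is the only exponent $z$ in that interval for which $K^{-z}$ is linear on the design, then the local minimax rate for $\theta$ is $a(\ln n)^{1/k}$, where $k$ is the multiplicity of this solution. If there is a second solution, $\theta$ is not uniformly estimable. Quantiles at level $n^{-\kappa}$, $\kappa>1$, nevertheless have local minimax rate $a(\ln n)$, unless every function of $K$ is linear on the design. In that case they are uniformly estimable for $\kappa<K(\mathbf x)/\min K$, and not for $\kappa>K(\mathbf x)/\min K$. For convex designs, we also find how the rates depend on the range of $K$ and on a diverging $\kappa$. For such designs, an exponentially small $a$ gives a polynomial minimax rate, provided that $\max K/\min K$ stays away from one.

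*Key words and phrases:* Extrapolation, Heteroscedasticity, Minimax lower bound, Proportional hazards, Regression quantiles, Weibull tail-coefficient.

## 1. Introduction

A distribution has a Weibull-type tail when its quantile at tail probability $\tau$ equals $\{\ln(1/\tau)\}^\theta$ times a slowly varying function of $\ln(1/\tau)$. The Gaussian, gamma and logistic laws are examples. Error bounds for extrapolation are usually obtained from a second-order condition, which limits how much the slowly varying factor can change beyond the data. This is the approach of Girard (2004) and Diebolt et al. (2008) for a single sample, and of de Wet et al. (2016) and Gardes and Girard (2016) for kernel regression. A related condition is used by de Valk (2016) for a wider family of tails.

He, Wang and Tong (2020), henceforth HWT, studied Weibull-type tails when the conditional quantiles are linear in the covariates. Their condition (C1) states that, after a linear shift, the conditional cumulative hazard is asymptotically $K(\mathbf x)$ times a baseline. They also impose a second-order condition, (C5)(i), on the baseline. Their estimators of $\theta$ and of extreme conditional quantiles are asymptotically normal, with errors of larger order than $1/\ln n$.

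There are precedents for an interaction between linearity and proportionality. Chernozhukov (2005) assumed proportional tail probabilities and showed that linearity restricts the form of the proportionality factor. In survival analysis, it is classical that exact proportional hazards and an exact scale model together characterize the Weibull family (Cox and Oakes, 1984, Chap. 5). The stability of a different characterization of that family was studied by Januškevičius (2002). Proportional tail probabilities also underlie the methods of Einmahl et al. (2016), Bobbia et al. (2020) and Chen and Zhou (2026). As far as we know, the minimax consequences of combining (C1) with linear quantiles have not been determined.

We find them without imposing any rate of convergence on the baseline. The key observation is that a linear relation among design points holds for the conditional quantiles at every high level, including levels far beyond the data. Under (C1), such a relation becomes an approximate difference equation for the baseline quantile function. The equation can be learned from the sample and then solved forward.

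Let $a(t)$ bound the relative error in (C1) at tail probability $e^{-t}$, and put $a_n=a(\ln n)$. Under the conditions of Section 2, we obtain four results. The first three assume that $a(2t)/a(t)$ is bounded below, and the first two are local in $K$.

1. The minimax rate for $\theta$ is $a_n^{1/k}$, for an integer $k$ determined by $K$ and the design, or else $\theta$ is not uniformly estimable. Every $k\geq1$ occurs. Adding a squared covariate to the model can destroy estimability.
2. Quantiles at level $n^{-\kappa}$ have minimax rate $a_n$, even in cases where $\theta$ is not estimable. The exception is a class of saturated designs, on which extrapolation breaks down at $\kappa=K(\mathbf x)/\min K$.
3. On a convex design with $\ln(\max K/\min K)\geq D_n$, the rate for $\theta$ is $\min(1,a_n/D_n^2)$. For $\kappa_n$ above a fixed constant, the quantile at level $n^{-\kappa_n}$ can be estimated uniformly consistently if and only if $a_n\ln\kappa_n=o(D_n^2)$.
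4. On a convex design with $D_n$ fixed and $a(t)=Ae^{-rt}$, the rate is $n^{-r/(2r+1)}(\ln n)^{(2r+2)/(2r+1)}$, both for $\theta$ and for quantiles with fixed $\kappa$.

All the laws used in the lower bounds satisfy conditions (C1)–(C5) of HWT. The lower bounds use two-point arguments, as do those of Hall and Welsh (1984) for heavy tails. The upper bounds in the first three results rest on a modulus of continuity, in the spirit of Donoho and Liu (1991).

Section 2 defines the classes of distributions. Section 3 describes two estimators and states the theorems. Section 4 works out examples and compares the results with those of HWT. The proofs follow in the Supplementary Material.

## 2. Model and assumptions

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$. The first coordinate of $\mathbf X\in\mathbb R^d$ equals one. The law of $\mathbf X$ is fixed, its support $\mathcal X$ is compact, and $\mathrm E(\mathbf X\mathbf X')$ is positive definite. Let $\mathcal V$ be the space of functions $\mathbf x\mapsto\mathbf x'\beta$ on $\mathcal X$.

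Write $q_Y(\tau|\mathbf x)$ for the conditional $(1-\tau)$th quantile. It is convenient to work on the scale $s=\ln\ln(1/\tau)$, and to set
$$G(s|\mathbf x)=q_Y(\exp(-e^s)\,|\,\mathbf x).$$
Fix constants $0<\theta_-<\theta_+$, $B>1$ and $s_0$. Fix also a bounded nonincreasing function $a>0$ with $a(t)\to0$ as $t\to\infty$. The class $\mathcal P(a)$ consists of the laws that satisfy the following conditions.

**(A1)** The conditional distribution functions are continuous, and $G(s|\cdot)\in\mathcal V$ for $s\geq s_0$.

**(A2)** For $s\geq s_0$ and $\mathbf x\in\mathcal X$,
$$G(s|\mathbf x)=\mathbf x'\gamma+g\{s+\mu(\mathbf x)+\eta(s,\mathbf x)\},\qquad |\eta(s,\mathbf x)|\leq a(e^s).\tag{2.1}$$
Here $\|\gamma\|\leq B$, and $\mu$ is continuous with $\min\mu\geq-B$ and $\max\mu=0$.

**(A3)** The function $g:\mathbb R\to(0,\infty)$ is continuously differentiable, $g(0)\geq1/B$, $\theta_-\leq g'/g\leq\theta_+$, and $g'(s)/g(s)$ has a limit $\theta$ as $s\to\infty$.

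**Remark 1.** Put $K=e^{-\mu}$, and define a baseline cumulative hazard $H_u$ by $H_u^{-1}(e^s)=g(s)$. Let $H_U(\cdot|\mathbf x)$ be the conditional cumulative hazard of $U=Y-\mathbf X'\gamma$. At $z=G(s|\mathbf x)-\mathbf x'\gamma$, equation (2.1) reads
$$H_U(z|\mathbf x)=K(\mathbf x)H_u(z)e^{-\eta(s,\mathbf x)}.$$
Thus (A2) is condition (C1) of HWT with a bound on the remainder, normalized so that $\min K=1$. Condition (A3) is their Karamata condition (C5)(ii) with fixed bounds, and $\theta$ is the Weibull tail-coefficient. The convergence in (A3) has no prescribed speed and need not be uniform over the class.

Since $G(s|\mathbf x)/g(s)\to e^{\theta\mu(\mathbf x)}$ and $\mathcal V$ has finite dimension, every law in $\mathcal P(a)$ satisfies
$$e^{\theta\mu}\in\mathcal V.\tag{2.2}$$
This is the analogue of the restriction found by Chernozhukov (2005). The same limit, together with $s^{-1}\ln G(s|\mathbf x)\to\theta$, shows that the law determines $\theta$ and $\mu$.

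Throughout, $L=\ln n$ and $a_n=a(L)$. We call $a$ *doubling* if $\inf_{t\geq1}a(2t)/a(t)>0$. In that case $a_n\geq cL^{-p}$ for some $c,p>0$, and $a(\lambda L)\asymp a_n$ for each fixed $\lambda>0$. The target quantile level is $\psi_n=n^{-\kappa_n}$.

Errors are measured by $|\hat\theta-\theta|$ and by $|\ln\{\hat q/q_Y(\psi_n|\mathbf x)\}|$, the latter being infinite if $\hat q\leq0$. A sequence $\varrho_n$ is the *minimax rate* over classes $\mathcal P_n$ if two statements hold. First, some estimator satisfies
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}P(\text{error}>C\varrho_n)=0.$$
Second, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{P\in\mathcal P_n}P(\text{error}\geq c\varrho_n)>0.\tag{2.3}$$
A quantity is *not uniformly estimable* if (2.3) holds with $\varrho_n=1$.

## 3. Proposed estimators

Both estimators start from the regression quantiles. Let $\hat\beta(\tau)$ minimize $\sum_i\rho_\tau(Y_i-\mathbf X_i'\beta)$, where $\rho_\tau(v)=v\{\mathrm I(v>0)-\tau\}$. Put $\hat G(s|\mathbf x)=\mathbf x'\hat\beta(\exp(-e^s))$.

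### 3.1 A minimum-distance estimator

Define
$$T=\theta_-^{-1}\ln(2\theta_+/\theta_-),\qquad s_n=\ln(L-\sqrt L),\qquad I_n=[s_n-T-B,\ s_n].$$
Let $\mathcal S_n$ be a grid in $I_n$ that contains both endpoints, has mesh at most $a_n$, and has $O(1/a_n)$ points. Choose $\tilde P\in\mathcal P(a)$, with quantile function $\tilde G$, that minimizes
$$\max_{s\in\mathcal S_n}\ \sup_{\mathbf x\in\mathcal X}|\hat G(s|\mathbf x)-\tilde G(s|\mathbf x)|\tag{3.1}$$
to within $a_n$. The criterion depends on $\tilde P$ through finitely many coefficient vectors. The choice can therefore be made measurably, from a countable subfamily.

We estimate $\theta$ and $q_Y(\psi_n|\mathbf x)$ by their values under $\tilde P$. The procedure uses the definition of $\mathcal P(a)$, but no further knowledge of $K$, $g$, $\gamma$ or $\theta$. Its purpose is to establish attainability, and we do not study its computation.

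### 3.2 An estimator based on three regression quantiles

When $a(t)=Ae^{-rt}$, an explicit estimator of the type introduced by Pickands (1975) suffices. Fix $\mathbf x\in\mathcal X$, and let $t_n=\ln(nL^2)/(2r+1)$. Put
$$\hat Q_j=\mathbf x'\hat\beta(e^{-t_n-j})\quad(j=0,1,2),\qquad J_z(y,y')=\int_y^{y'}w^{z-1}\,dw.$$
Define
$$\hat\theta=\arg\min_{z\in[\theta_-,\theta_+]}\left|\ln\frac{\hat Q_2-\hat Q_1}{\hat Q_1-\hat Q_0}-\ln\frac{J_z(t_n+1,t_n+2)}{J_z(t_n,t_n+1)}\right|,\tag{3.2}$$
$$\hat q=\hat Q_0+(\hat Q_1-\hat Q_0)\frac{J_{\hat\theta}(t_n,\kappa_nL)}{J_{\hat\theta}(t_n,t_n+1)}.\tag{3.3}$$
If $\hat Q_0<\hat Q_1<\hat Q_2$ fails, the estimators may take arbitrary values.

### 3.3 Asymptotic results

The first two theorems apply to every design. Fix $\theta_0\in(\theta_-,\theta_+)$ and a function $\mu_0$ with $\min\mu_0>-B$, $\max\mu_0=0$ and $e^{\theta_0\mu_0}\in\mathcal V$. Write $K_0=e^{-\mu_0}$. For any fixed $M>0$, let
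$$\mathcal P_n(\mu_0)=\{P\in\mathcal P(a):\|\mu-\mu_0\|_\infty\leq Ma_n\}.$$
Only $\mu$ is localized. The radius is of the order to which (3.1) estimates $\mu$.

Three features of the pair $(\mathcal X,K_0)$ determine the rates.

- The *exponent set* is $Z=\{z\in[\theta_-,\theta_+]:K_0^{-z}\in\mathcal V\}$. It contains $\theta_0$.
- The *multiplicity* is $k=\inf\{j\geq1:\mu_0^{\,j}e^{\theta_0\mu_0}\notin\mathcal V\}$.
- The pair is *saturated* if $\phi\circ K_0\in\mathcal V$ for every real function $\phi$. In that case $Z=[\theta_-,\theta_+]$.

**Theorem 1.** *Let $a$ be doubling, and consider the classes $\mathcal P_n(\mu_0)$.*

*(i) If $Z=\{\theta_0\}$, then $k$ is finite and the minimax rate for $\theta$ is $a_n^{1/k}$. It is attained by (3.1).*

*(ii) If $Z\neq\{\theta_0\}$, then $\theta$ is not uniformly estimable. This remains true if it is known that $K=K_0$, $\gamma=0$ and $\eta=0$.*

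Extreme quantiles are governed by a different criterion.

**Theorem 2.** *Let $a$ be doubling, $\mathbf x\in\mathcal X$, and $\kappa_n\to\kappa\in(1,\infty)$. Consider the classes $\mathcal P_n(\mu_0)$.*

*(i) If $(\mathcal X,K_0)$ is not saturated, or if $\kappa<K_0(\mathbf x)$, then the minimax rate for $q_Y(\psi_n|\mathbf x)$ is $a_n$. It is attained by (3.1).*

*(ii) If $(\mathcal X,K_0)$ is saturated and $\kappa>K_0(\mathbf x)$, then $q_Y(\psi_n|\mathbf x)$ is not uniformly estimable. This remains true if it is known that $K=K_0$, $\theta=\theta_0$, $\gamma=0$ and $\eta=0$.*

For convex designs, no localization is needed. Define
$$\mathcal P(a,D)=\{P\in\mathcal P(a):\ln(\max K/\min K)\geq D\}.$$

**Theorem 3.** *Let $\mathcal X$ be convex, $d\geq2$, $a$ doubling, and $0<D_n\leq B$. Put $\delta_n=\min(1,a_n/D_n^2)$. Over $\mathcal P(a,D_n)$, the minimax rate for $\theta$ is $\delta_n$. For any $\mathbf x\in\mathcal X$ and any sequence with $\ln\kappa_n\geq2B+4$, the minimax rate for $q_Y(\psi_n|\mathbf x)$ is $\delta_n\ln\kappa_n$. Both rates are attained by (3.1).*

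For example, take $a(t)\asymp t^{-r}$ and $D_n$ fixed. Then uniformly consistent extrapolation to such levels is possible exactly when $\ln\ln(1/\psi_n)=o\{(\ln n)^r\}$.

**Theorem 4.** *Let $\mathcal X$ be convex, $d\geq2$, $a(t)=Ae^{-rt}$ with $A,r>0$, and $0<D<B$. Let $\mathbf x\in\mathcal X$ and $\kappa_n\to\kappa\in(1,\infty)$. Over $\mathcal P(a,D)$, the minimax rate for both $\theta$ and $q_Y(\psi_n|\mathbf x)$ is*
$$n^{-r/(2r+1)}(\ln n)^{(2r+2)/(2r+1)}.$$
*It is attained by (3.2) and (3.3).*

## 4. Miscellaneous issues

### 4.1 Examples of designs

Write $\sigma=e^{\theta_0\mu_0}\in\mathcal V$, so that $K_0^{-z}=\sigma^{z/\theta_0}$.

**(D1) A continuous covariate that affects the scale.** Suppose that $\mathcal X$ contains a segment on which $K_0$ is not constant. On this segment, $\sigma\ln\sigma$ is not affine, and neither is $\sigma^p$ for $p\neq0,1$. Hence $Z=\{\theta_0\}$ and $k=1$, and both rates equal $a_n$.

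**(D2) One categorical covariate, or constant $K_0$.** If $\mathcal X$ has exactly $d$ points, then $\mathcal V$ contains every function on $\mathcal X$, so the pair is saturated. A category can then be extrapolated only as far as the heaviest-tailed category has been observed. A constant $K_0$ gives a saturated pair on any design, and Theorem 2(ii) then applies to every $\kappa>1$.

**(D3) Two binary covariates without interaction.** Suppose that all four cells occur, and let $\sigma=c_1+c_2x_2+c_3x_3$. A function lies in $\mathcal V$ exactly when its mixed difference over the cells vanishes. For smooth $\phi$, the mixed difference of $\phi(\sigma)$ is $c_2c_3\phi''(\xi)$ for some $\xi>0$. Thus $Z=\{\theta_0\}$ and $k=1$ if $c_2c_3\neq0$. Otherwise the pair is saturated.

**(D4) A squared term.** Let $\mathcal X=\{(1,w,w^2)':0\leq w\leq1\}$ and $\sigma=1-cw$, with $c>0$ small. Both $\sigma$ and $\sigma^2$ lie in $\mathcal V$, but $\sigma^3$ does not. If $2\theta_0\leq\theta_+$, then $\theta$ is not uniformly estimable, whereas extreme quantiles have rate $a_n$. Removing $w^2$ from the model gives (D1).

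**(D5) Any multiplicity.** For $k\geq1$, let
$$\mathcal X=\{(1,e^{\theta_0y},ye^{\theta_0y},\ldots,y^{k-1}e^{\theta_0y})':-1\leq y\leq0\},\qquad\mu_0=y.$$
The functions $y^je^{zy}$ are linearly independent. Hence $Z=\{\theta_0\}$, with multiplicity $k$.

**(D6) Factorial designs.** Take $p\geq2$ binary covariates with all cells present, and include every interaction except the highest. Put $N=2^{p-1}$. Then $\mathcal V$ consists of the functions whose sums over the $N$ even cells and the $N$ odd cells agree. We show that some $\mu_0$ has $Z=\{\theta_0\}$ and $k=N-1$.

Consider the map $\mathbf y\mapsto(\sum_iy_i^je^{\theta_0y_i})_{j=0}^{N-2}$ on the open set $\{-B<y_1<\cdots<y_N<0\}$. By invariance of domain, it is not injective. Take $\mathbf y\neq\mathbf y^*$ with the same image, and assign their entries to the even and odd cells, respectively. Subtracting the largest entry gives $\mu_0$. The set $Z$ and the multiplicity are determined by the zeros of
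$$\sum_ie^{zy_i}-\sum_ie^{zy_i^*}=z\int e^{zy}\big[\#\{i:y_i>y\}-\#\{i:y_i^*>y\}\big]\,dy.$$
By construction, $\theta_0$ is a zero of order at least $N-1$. The bracket is a nonzero, compactly supported, integer-valued step function with total variation at most $2N$. It therefore changes sign at most $N-1$ times. The number of real zeros of its Laplace transform, counted with multiplicity, is at most the number of sign changes (Pólya and Szegő, 1976, Part V, Chap. 1). This proves the claim.

In particular, with three binary covariates and their pairwise interactions, the rate can be $a_n^{1/3}$ for $\theta$ and $a_n$ for the quantiles.

### 4.2 Model validation

Consider the model $Y=\mathbf X'\beta+(\mathbf X'\xi)u$, with $u$ independent of $\mathbf X$. Assume that $\sigma(\mathbf x)=\mathbf x'\xi$ is positive, with maximum one. Let $g(s)=H_u^{-1}(e^s)$ for large $s$, and suppose that $|g'(s)/g(s)-\theta|\leq a(e^s)$ with $a$ doubling. The solution of $\sigma g(s)=g(s+y)$ is $y=\theta^{-1}\ln\sigma+O\{a(e^s)\}$. Hence (A2) holds with a multiple of $a$.

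For centered Gaussian errors and for gamma errors, one may take $a(t)\asymp(\ln t)/t$. For logistic errors, $H_u^{-1}(t)=\ln(e^t-1)$. The baseline $g(s)=e^s$ then gives (A2) with $a(t)=Ae^{-t}$. On a convex design with nonconstant $\sigma$, Theorem 4 yields the rate $n^{-1/3}(\ln n)^{4/3}$.

Each law constructed in our lower bounds has linear quantiles at all levels, and has $\eta=0$ for all sufficiently large $s$. Together with (A3), this gives conditions (C1)–(C4) and (C5)(ii) of HWT. Moreover, $b(t)=(g'/g)(\ln t)-\theta$ is either eventually zero or regularly varying with nonpositive index, which gives (C5)(i). Requiring (C1)–(C5) of every member of the class would therefore leave all four theorems unchanged.

### 4.3 Comparison of rates

The estimators of HWT have errors of order $(n\tau_n)^{-1/2}$, where $\tau_n$ is an intermediate level. Their conditions require this quantity to dominate both $1/\ln(1/\tau_n)$ and $|b(\ln(1/\tau_n))|$. In (D1), and in (D3) with $c_2c_3\neq0$, neither restriction is needed, and the remainder in (C1) alone sets the rate. In their Theorem 4, the quantile estimator inherits its error from the estimator of $\theta$. Examples (D4)–(D6) show that the two estimation problems can differ in difficulty.

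Their results are limit laws at a fixed distribution, whereas ours are uniform rates. We do not obtain limit laws or exact constants, and Theorem 2 leaves open the boundary $\kappa=K_0(\mathbf x)$ for saturated pairs. Our lower bounds concern classes without a uniform bound on $b$. Such a bound would be an additional assumption, and it could improve the rates.

## Supplementary Material

Constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, are uniform over the class considered. The sample size is taken sufficiently large. We write $\Delta_hg(s)=g(s)-g(s-h)$, $g_n=g(s_n)$ and $s_n^*=\ln(\kappa_nL)$, so that $q_Y(\psi_n|\mathbf x)=G(s_n^*|\mathbf x)$.

Condition (A3) gives $g(s)\geq e^{\theta_-s}/B$ for $s\geq0$. For bounded $y$ and $0<h\leq B$, it also gives
$$g(s+y)\asymp g(s),\qquad|g(s+y)-g(s)|\leq C|y|g(s),\qquad\Delta_hg(s)\asymp hg(s).\tag{S.1}$$
Consequently, $G(s|\mathbf x)\asymp g(s)$ for all $s$ above a constant.

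### S1. Lemmas

**Lemma 1.** *Let $P\in\mathcal P(a)$, $s\geq s_0+1$, $t=e^s$ and $0<y\leq1$. Then*
$$P\Big[\sup_{\mathbf x}|\hat G(s|\mathbf x)-G(s|\mathbf x)|>C\{y+a(te^{-y})\}g(s)\Big]\leq\frac{C}{ne^{-t}\min(1,ty)^2}.$$

*Proof.* Put $\tau=e^{-t}$, $\nu=\min(1,ty)$ and $e_i=Y_i-G(s|\mathbf X_i)$. By (2.1) and (S.1),
$$|G(s\pm y|\mathbf x)-G(s|\mathbf x)|\leq h:=C\{y+a(te^{-y})\}g(s).$$
The conditional laws are continuous, so
$$P(0<e_i\leq h|\mathbf X_i)\geq\tau-\exp(-te^y)\geq\tau\nu/2,$$
$$P(-h\leq e_i\leq0|\mathbf X_i)\geq\exp(-te^{-y})-\tau\geq\tau\nu/2.$$

Choose small balls around $d$ linearly independent points of $\mathcal X$. There is a $c_0>0$ such that, for each $\mathbf w\neq0$, the function $\mathbf x'\mathbf w$ has constant sign and modulus at least $c_0\|\mathbf w\|$ on one of these balls. For each ball and each of the two events above, count the observations that lie in the ball and satisfy the event. These $2d$ counts are binomial, with means at least $2c_1n\tau\nu$ for some $c_1>0$.

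The vector $\mathbf S=\sum_i\mathbf X_i\{\mathrm I(e_i>0)-\tau\}$ satisfies $\mathrm E\|\mathbf S\|^2\leq Cn\tau$. By Chebyshev's inequality, outside an event of probability $C/(n\tau\nu^2)$, all the counts are at least $c_1n\tau\nu$ and $\|\mathbf S\|<c_0c_1n\tau\nu/2$.

As in Knight (1998), write
$$\rho_\tau(e-v)-\rho_\tau(e)=-v\{\mathrm I(e>0)-\tau\}+R(e,v),$$
where $R(e,v)=(e-v)_+-e_++v\mathrm I(e>0)\geq0$. We have $R(e,v)\geq|v|/2$ if $v\geq2h$ and $0<e\leq h$. The same holds if $v\leq-2h$ and $-h\leq e\leq0$.

On the event just described, moving the true coefficient vector by any $\mathbf w$ with $\|\mathbf w\|\geq2h/c_0$ increases the objective by at least
$$\|\mathbf w\|\,(c_0c_1n\tau\nu/2-\|\mathbf S\|)>0.$$
Every minimizer is therefore within $2h/c_0$ of the true vector. ∎

**Lemma 2.** *Let $a$ be doubling, and mark the parameters of the fit (3.1) by tildes. With probability tending to one, uniformly over $P\in\mathcal P(a)$, the following statements hold.*

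*(i) $\tilde g(s_n)\asymp g_n$ and $\|\tilde\mu-\mu\|_\infty\leq Ca_n$.*

*(ii) For some $m=O(1)$, the function $f=\tilde g-g+m$ is $O(a_ng_n)$ on $I_n$. Moreover, for all $s\geq s_n$ and $\mathbf x\in\mathcal X$,*
$$\begin{aligned}G(s|\mathbf x)&=\mathbf x'\gamma+g\{s+\mu(\mathbf x)\}+O\{a_ng(s)\},\\ \tilde G(s|\mathbf x)&=\mathbf x'\gamma+m+\tilde g\{s+\mu(\mathbf x)\}+O\{a_n\tilde g(s)\}.\end{aligned}\tag{S.2}$$

*Proof.* Apply Lemma 1 with $y=a_n$ at each grid point. The total failure probability is $O(a_n^{-3}e^{-\sqrt L})=o(1)$. Since $P$ is a candidate in (3.1), we obtain $\tilde G-G=O(a_ng_n)$ on the grid. In particular, $\tilde g(s_n)\asymp g_n$. By (2.1) and (S.1), the bound extends to the whole interval:
$$\tilde G-G=O(a_ng_n)\quad\text{on }I_n\times\mathcal X.\tag{S.3}$$

Differencing (S.3) at lag $T$ removes the shifts. Thus, for $s\in[s_n-B,s_n]$,
$$\Delta_Tg\{s+\mu(\mathbf x)\}=\Delta_T\tilde g\{s+\tilde\mu(\mathbf x)\}+O(a_ng_n).$$
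Take $s=s_n-B-\tilde\mu(\mathbf x)$, so that the main term on the right does not depend on $\mathbf x$. By the choice of $T$,
$$(\Delta_Tg)'(s)\geq(\theta_--\theta_+e^{-\theta_-T})g(s)=\theta_-g(s)/2.$$
It follows that $\mu-\tilde\mu$ has oscillation $O(a_n)$ on $\mathcal X$. This difference is nonnegative where $\mu$ is maximal and nonpositive where $\tilde\mu$ is maximal. This proves (i).

For $s\geq\min I_n$, we may now replace $\tilde\mu+\tilde\eta$ by $\mu$ in the expression for $\tilde G$, at a cost $O\{a_n\tilde g(s)\}$. We may likewise drop $\eta$ from $G$, at a cost $O\{a_ng(s)\}$. Choose $\mathbf x_*$ with $\mu(\mathbf x_*)=0$, and put $m=\mathbf x_*'(\tilde\gamma-\gamma)$. Then (S.3) at $\mathbf x_*$ gives the bound on $f$. Finally, (S.3) at $(s_n,\mathbf x)$ gives $\mathbf x'(\tilde\gamma-\gamma)-m=O(a_ng_n)$, because $s_n+\mu(\mathbf x)\in I_n$. This proves (S.2). ∎

**Lemma 3.** *Let $\mathcal X$ be convex, $P\in\mathcal P(a)$, and $0<2h\leq-\min\mu$. For $s\geq s_0$,*
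$$|\ln\Delta_hg(s)-\ln\Delta_hg(s-h)-\theta h|\leq Ca(e^s)/h.$$

*Proof.* Join a minimizer of $\mu$ to a maximizer by a segment. By (2.2), $e^{\theta\mu}$ is an affine coordinate on this segment. Its points $\mathbf x_j$ with $\mu(\mathbf x_j)=-jh$, $j=0,1,2$, therefore satisfy
$$\mathbf x_0-\mathbf x_1=e^{\theta h}(\mathbf x_1-\mathbf x_2).$$
Applying the linear function $G(s|\mathbf x)-\mathbf x'\gamma$ to this relation gives
$$\Delta_hg(s)-e^{\theta h}\Delta_hg(s-h)=O\{a(e^s)g(s)\}.$$
By (S.1), both terms on the left are of exact order $hg(s)$. The result follows. ∎

**Lemma 4.** *Under the conditions of Theorem 4, each $P\in\mathcal P(a,D)$ admits numbers $m$ and $\lambda>0$ such that, for $s\geq s_0$,*
$$G(s|\mathbf x)=\mathbf x'\gamma+m+\lambda e^{\theta\{s+\mu(\mathbf x)\}}+O\{a(e^s)g(s)\},\qquad\lambda e^{\theta s}\asymp g(s).$$

*Proof.* Take $h=-\min\mu/2\in[D/2,B/2]$. Because $a$ is exponential,
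$$\sum_{j\geq0}a(e^{s+jh})e^{\theta_+jh}\leq Ca(e^s),\qquad s\geq s_0.\tag{S.4}$$
By Lemma 3, the limit $\lambda_*(s)=\lim_je^{-\theta(s+jh)}\Delta_hg(s+jh)$ exists and is positive. Moreover, for $s\geq s_0-h$,
$$\Delta_hg(s)=\lambda_*(s)e^{\theta s}\exp[O\{a(e^{s+h})\}].$$
Condition (A3) implies $\Delta_hg(s+y)/\Delta_hg(s)\to e^{\theta y}$ for each $y$. Hence $\lambda_*$ is constant. Put $\lambda=\lambda_*/(1-e^{-\theta h})$. Then $\lambda e^{\theta s}\asymp g(s)$.

Let $p(s)=g(s)-\lambda e^{\theta s}$. For $s\geq s_0-2h$, we have $p(s+h)-p(s)=O\{a(e^{s+2h})g(s)\}$. By (S.4), $m(s)=\lim_jp(s+jh)$ exists, has period $h$, and satisfies
$$p(s)=m(s)+O\{a(e^{s+2h})g(s)\}.$$
Since $\mu+2h\geq0$, the asserted expansion follows, with $m\{s+\mu(\mathbf x)\}$ in place of $m$.

Let $s=jh\to\infty$ in this expansion. The remainder tends to zero, so (A1) and (2.2) give $m\circ\mu\in\mathcal V$. On the segment used in Lemma 3, this affine function takes the same value at $\mathbf x_0$ and $\mathbf x_1$. Thus $m$ is constant on $[-2h,0]$, and hence everywhere. ∎

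For the lower bounds, a continuous function $G$ that is strictly increasing in $s\in\mathbb R$ defines a law through $Y=G(\ln E|\mathbf X)$. Here $E$ is standard exponential and independent of $\mathbf X$.

**Lemma 5.** *Suppose that two laws in $\mathcal P_n$ have targets at least $2c\varrho_n$ apart in the relevant loss. If the total variation distance between their $n$-fold products is at most $1/2$ for large $n$, then (2.3) holds. The latter condition is satisfied if their functions $G$ agree for $s\leq\ln(\zeta L)$, for some fixed $\zeta>1$.*

*Proof.* The two events on which an estimator has error below $c\varrho_n$ are disjoint. The two failure probabilities therefore sum to at least $1/2$. For the last assertion, generate both samples from the same $(\mathbf X_i,E_i)$. They coincide unless $\max_iE_i>\zeta L$, which has probability at most $n^{1-\zeta}$. ∎

### S2. Proofs of the theorems

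For the upper bounds in Theorems 1–3, we work on the event of Lemma 2. For the lower bounds, let $S=\ln(2L)$. Let $\chi$ be a smooth nondecreasing function that equals zero on $(-\infty,0]$ and one on $[1,\infty)$.

**Proof of Theorem 1.**

*Upper bound in (i).* Let $\Pi$ be a bounded linear projection of $C(\mathcal X)$ onto $\mathcal V$, and set $\Phi(z)=(\mathrm{Id}-\Pi)e^{z\mu_0}$. This function is analytic, and its only zero in $[\theta_-,\theta_+]$ is $\theta_0$. The zero thus has finite order, and by definition this order is $k$. Taylor's formula and compactness give
$$\|\Phi(z)\|_\infty\geq c|z-\theta_0|^k,\qquad z\in[\theta_-,\theta_+].$$
By (2.2), $\|\Phi(\theta)\|_\infty\leq C\|\mu-\mu_0\|_\infty=O(a_n)$. By Lemma 2(i), the same bound holds for $\Phi(\tilde\theta)$. Hence $|\tilde\theta-\theta|=O(a_n^{1/k})$.

*Lower bound in (i).* Let $\delta=(c_2a_n)^{1/k}$, with $c_2>0$ small. Put $\theta_1=\theta_0+\delta$ and $p(w)=\sum_{j<k}w^j/j!$. We compare an exact Weibull law of coefficient $\theta_1$ with a logarithmically modified one of coefficient $\theta_0$.

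The function $\sigma_1=e^{\theta_0\mu_0}p(\delta\mu_0)$ belongs to $\mathcal V$. For small $\delta$, it is a positive increasing function of $\mu_0$, with maximum one. Also, $\sigma_1=e^{\theta_1\mu_0}\{1+O(\delta^k)\}$. Hence $\mu_1=\theta_1^{-1}\ln\sigma_1$ equals $\mu_0+O(\delta^k)$. For small $c_2$,
$$G_1(s|\mathbf x)=e^{\theta_1s}\sigma_1(\mathbf x)$$
therefore defines a member of $\mathcal P_n(\mu_0)$ with coefficient $\theta_1$.

For $w\geq0$, put $R(w)=\ln p(w)-w$. Then
$$R'(w)=-\frac{w^{k-1}}{(k-1)!\,p(w)}\in[-1,0].$$
Thus $|R(w)|\leq w^k$, and $R'(w)\to-1$ as $w\to\infty$. Define
$$\ln g_0(s)=\theta_1s+\chi(s-S)R\{\delta(s-S)\},$$
where the second term is zero for $s\leq S$. The logarithmic derivative of $g_0$ is $\theta_0+O(\delta)$ uniformly in $s$, and it tends to $\theta_0$. So (A3) holds.

For $s\geq S+1$, we have $g_0(s)=e^{\delta S}e^{\theta_0s}p\{\delta(s-S)\}$. Consequently, $g_0(s+\mu_0)\in\mathcal V$ whenever $s\geq S+B+1$. With $\bar\chi(s)=\chi(s-S-B-1)$, set
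$$G_0(s|\mathbf x)=\{1-\bar\chi(s)\}G_1(s|\mathbf x)+\bar\chi(s)g_0\{s+\mu_0(\mathbf x)\}.$$
Then $G_0(s|\cdot)\in\mathcal V$ for every $s$.

For $s\leq S+B+2$, we have $G_1/g_0(s+\mu_0)=1+O(\delta^k)$ uniformly. The term containing $\bar\chi'$ in $\partial_sG_0$ is thus $O(\delta^kG_0)$, while the other terms sum to at least $\theta_-G_0$. Hence $G_0$ is strictly increasing. The same estimate gives $G_0=g_0(s+\mu_0+\eta)$, with $|\eta|\leq Cc_2a_n$ for $s\leq S+B+2$ and $\eta=0$ thereafter. Since $a$ is doubling, (A2) holds for small $c_2$.

Thus $G_0$ defines a member of $\mathcal P_n(\mu_0)$ with coefficient $\theta_0$. It agrees with $G_1$ for $s\leq S$, and Lemma 5 applies.

*Part (ii).* Take $z_1<z_2$ in $Z$. For $\lambda\geq0$, let
$$g_\lambda(s)=e^{z_1s}+\lambda e^{z_2s},\qquad G_\lambda(s|\mathbf x)=g_\lambda\{s+\mu_0(\mathbf x)\}.$$
All these laws belong to $\mathcal P_n(\mu_0)$. Their coefficient is $z_1$ if $\lambda=0$, and $z_2$ otherwise. As $\lambda\downarrow0$, the conditional densities converge pointwise. By Scheffé's lemma, the laws converge in total variation. Choose $\lambda_n>0$ so that the distance is at most $1/(2n)$, and apply Lemma 5. ∎

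**Proof of Theorem 2.**

*Upper bound in (i).* Put $R=B+1+\ln\kappa$. On $[s_n-B,s_n+R]$, the function $f$ has Lipschitz constant $O(g_n)$. By (S.2),
$$\tilde G(s|\mathbf x)-G(s|\mathbf x)=f\{s+\mu_0(\mathbf x)\}+O(a_ng_n),\qquad s\in[s_n,s_n+R].\tag{S.5}$$
Since $G(s_n^*|\mathbf x)\asymp g_n$, it suffices to show that $f\{s_n^*+\mu_0(\mathbf x)\}=O(a_ng_n)$. If $\kappa<K_0(\mathbf x)$, the argument of $f$ lies in $I_n$, and Lemma 2 gives the result.

Suppose now that the pair is not saturated, and choose $\phi$ with $\phi\circ\mu_0\notin\mathcal V$. Interpolate $\phi\circ\mu_0$ by an element of $\mathcal V$ at $d$ linearly independent design points. The two functions differ at some further point. Expressing that point in terms of the first $d$ gives
$$\sum_{j=0}^dw_j\mathbf x_j=0,\qquad\sum_{j=0}^dw_j\phi\{\mu_0(\mathbf x_j)\}\neq0.$$
Add together the weights that belong to equal values of $\mu_0$, and discard zero totals. This leaves values $0\geq y_1>\cdots>y_J\geq-B$ with nonzero weights $\bar w_1,\ldots,\bar w_J$. At least one value remains, by the second relation. The weights sum to zero because of the intercept, so $J\geq2$.

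The left side of (S.5) is linear in $\mathbf x$. Therefore $\sum_l\bar w_lf(s+y_l)=O(a_ng_n)$ for $s\in[s_n,s_n+R]$. For $v\in[s_n,s_n+R-B]$, this gives
$$f(v)=-\sum_{l=2}^J\frac{\bar w_l}{\bar w_1}f\{v-(y_1-y_l)\}+O(a_ng_n).$$
Every argument on the right lies in $[v-B,\ v-(y_1-y_2)]$. Starting from $I_n$, each use of this identity extends the bound $f=O(a_ng_n)$ to the right by $y_1-y_2$. A fixed number of steps covers $[s_n-B,s_n+R-B]$, which contains $s_n^*+\mu_0(\mathbf x)$.

*Lower bound in (i).* Let $G_0=e^{\theta_0(s+\mu_0)}$. Take a smooth $\varphi:\mathbb R\to[0,1]$ with compact support in $(0,\infty)$, equal to one near $\ln\kappa$. Set
$$G_1(s|\mathbf x)=G_0(s|\mathbf x)\exp\{\theta_0c_2a_n\varphi(s-\ln L)\}.$$
This function is linear in $\mathbf x$ and increasing in $s$. It has the form (2.1) with $\eta=c_2a_n\varphi(s-\ln L)$. By doubling, this remainder is admissible for small $c_2$. The logarithms of the two targets differ by $\theta_0c_2a_n$, and Lemma 5 applies.

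*Part (ii).* Now take $\varphi$ equal to one near $\ln\{\kappa/K_0(\mathbf x)\}>0$, again with compact support in $(0,\infty)$. For a small constant $c_2$, let
$$g_1(s)=\exp[\theta_0\{s+c_2\varphi(s-\ln L)\}],\qquad G_1=g_1(s+\mu_0).$$
Condition (A3) holds with coefficient $\theta_0$, and saturation gives (A1). Because $\mu_0\leq0$, the functions $G_0$ and $G_1$ agree for $s\leq\ln L+\min\operatorname{supp}\varphi$. The logarithms of the targets differ by $\theta_0c_2$. Lemma 5 completes the proof. ∎

**Proof of Theorem 3.**

*Upper bound.* Fix a small $c_3>0$. If $a_n>c_3D_n^2$, then $\delta_n\asymp1$. In this case (A3) and $\tilde g(s_n)\asymp g_n$ already give
$$|\tilde\theta-\theta|\leq C,\qquad|\ln\{\tilde G(s_n^*|\mathbf x)/G(s_n^*|\mathbf x)\}|\leq C\ln\kappa_n.$$

Otherwise, Lemma 2(i) gives $\min\tilde\mu\leq-D_n/2$. Lemma 3 then applies to both laws, with $h=D_n/4$. Put $w(s)=\ln\{\Delta_h\tilde g(s)/\Delta_hg(s)\}$. The bound on $f$ gives $w=O(a_n/h)$ on $[s_n-h,s_n]$. By Lemma 3,
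$$w(s)-w(s-h)=(\tilde\theta-\theta)h+O(a_n/h),\qquad s\geq s_n.$$
Taking $s=s_n$ shows that $\tilde\theta-\theta=O(a_n/h^2)$. Iteration then gives
$$|w(s)|\leq Ca_nh^{-2}(1+s-s_n),\qquad s\geq s_n.\tag{S.6}$$

The point $v=s_n^*+\mu(\mathbf x)$ exceeds $s_n$. Write it as $v_0+Jh$, with $v_0\in(s_n-h,s_n]$ and $J$ an integer. By (S.2), up to factors $1+O(a_n)$, the true and fitted targets equal, respectively,
$$\{\mathbf x'\gamma+g(v_0)\}+\sum_{j=1}^J\Delta_hg(v_0+jh)$$
and
$$\{\mathbf x'\gamma+g(v_0)+f(v_0)\}+\sum_{j=1}^J\Delta_h\tilde g(v_0+jh).$$
The terms in braces are positive, with ratio $1+O(a_n)$. The remaining terms are also positive, and (S.6) bounds their log-ratios by $Ca_nh^{-2}\ln\kappa_n$. The log-ratio of the two totals obeys the same bound.

*Lower bound.* Write $D=D_n$. Put $\theta_0=(\theta_-+\theta_+)/2$, $\delta=c_2\delta_n$ and $\theta_1=\theta_0+\delta$. Choose $v\in\mathcal V$ with $v(\mathcal X)=[0,1]$. Define
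$$g_1(s)=e^{\theta_1s},\qquad g_0(s)=\exp\Big\{\theta_1s-\delta\int_{-\infty}^{s-S}\chi(y)\,dy\Big\},$$
$$G_j(s|\mathbf x)=\{1-v(\mathbf x)\}g_j(s)+v(\mathbf x)g_j(s-D),\qquad j=0,1.$$
Both $G_j$ are linear in $\mathbf x$ and increasing in $s$. For small $c_2$, $g_j$ satisfies (A3) with coefficient $\theta_j$.

Let $\Lambda(y)=\ln(1-v+ve^y)$ and $\mu^z=\Lambda(-zD)/z$. For each $z>0$, the function $\mu^z$ has range $[-D,0]$ on $\mathcal X$. Since $0\leq\Lambda''\leq1/4$,
$$|\partial_z\mu^z|=z^{-2}\Big|\int_0^{-zD}y\Lambda''(y)\,dy\Big|\leq D^2/8.$$
We have $G_1=g_1(s+\mu^{\theta_1})$ exactly.

For $G_0$, let $z\in[\theta_0,\theta_1]$ be the slope of the chord of $\ln g_0$ over $[s-D,s]$. As $|(\ln g_0)''|\leq C\delta$,
$$G_0=g_0(s)e^{z\mu^z}=g_0(s+\mu^z)e^{O(\delta D^2)}=g_0(s+\mu^{\theta_0}+\eta),$$
where $|\eta|\leq C\delta D^2\leq Cc_2a_n$. Also, $\eta=0$ for $s\geq S+B+1$. By doubling, both laws belong to $\mathcal P(a,D_n)$ for small $c_2$.

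The two functions agree for $s\leq S$, and their coefficients differ by $\delta$. Finally,
$$\ln\frac{G_1(s_n^*|\mathbf x)}{G_0(s_n^*|\mathbf x)}\geq\delta(s_n^*-D-S-1)\geq\frac\delta2\ln\kappa_n.$$
Lemma 5 gives both lower bounds. ∎

**Proof of Theorem 4.** Write $t=t_n\asymp L$. The choice of $t_n$ gives
$$\omega_n:=(ne^{-t})^{-1/2}=Le^{-rt},$$
and the asserted rate is $\varrho_n=L\omega_n$.

*Upper bound.* Apply Lemma 1 at the levels $t$, $t+1$ and $t+2$, with $y=M_1\omega_n/t$ for a large constant $M_1$. The failure probability is at most $C/M_1^2$. Together with Lemma 4, this gives, uniformly over the class,
$$\hat Q_j=m_{\mathbf x}+\lambda_{\mathbf x}\{(t+j)^\theta+O_P(\omega_nt^{\theta-1})\},$$
where $m_{\mathbf x}=\mathbf x'\gamma+m$ and $\lambda_{\mathbf x}=\lambda e^{\theta\mu(\mathbf x)}$. Thus
$$\hat Q_{j+1}-\hat Q_j=\theta\lambda_{\mathbf x}J_\theta(t+j,t+j+1)\{1+O_P(\omega_n)\}.$$

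The derivative $\partial_z\ln J_z(y,y')$ is the mean of $\ln w$ on $[y,y']$ under the weight $w^{z-1}$. On $[t+j,t+j+1]$, this mean is $\ln t+(j+1/2)/t+O(t^{-2})$. The function of $z$ fitted in (3.2) therefore has derivative $\{1+o(1)\}/t$, uniformly on $[\theta_-,\theta_+]$. Hence $\hat\theta-\theta=O_P(t\omega_n)=O_P(\varrho_n)$.

The logarithm of the ratio of integrals in (3.3) has $z$-derivative at most $\ln(\kappa_nL/t)=O(1)$ in modulus. Therefore
$$\hat q=m_{\mathbf x}+\lambda_{\mathbf x}(\kappa_nL)^\theta+O_P(\varrho_n\lambda_{\mathbf x}t^\theta).$$
By Lemma 4, this equals $q_Y(\psi_n|\mathbf x)\{1+O_P(\varrho_n)\}$.

*Lower bound.* Put $\theta_0=(\theta_-+\theta_+)/2$, $\delta=c_2\varrho_n$ and $\theta_1=\theta_0+\delta$. Choose $\sigma\in\mathcal V$ with range $[e^{-\theta_0(D+B)/2},1]$. Define
$$\Gamma(w)=1+\theta_0\int_1^wv^{\theta_1-1}\,dv=\frac{\delta+\theta_0w^{\theta_1}}{\theta_1}.$$
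Under $P_0$, let the conditional quantile at level $e^{-y}$ be $\sigma(\mathbf x)y^{\theta_0}$. Under $P_1$, let it be the same for $y\leq t$, and $\sigma(\mathbf x)t^{\theta_0}\Gamma(y/t)$ for $y\geq t$. Then $P_0\in\mathcal P(a,D)$.

For $P_1$, take
$$\mathbf x'\gamma=\frac{\delta t^{\theta_0}}{\theta_1}\sigma(\mathbf x),\qquad g(s)=\frac{\theta_0}{\theta_1}t^{-\delta}e^{\theta_1s},\qquad\mu=\frac{\ln\sigma}{\theta_1}.$$
For large $n$, these parameters satisfy the required bounds, and $\eta=0$ for $y\geq t$. For $w=y/t\leq1$,
$$0\leq\Gamma(w)-w^{\theta_0}=\theta_0\int_w^1v^{\theta_0-1}(1-v^\delta)\,dv\leq\tfrac12\theta_0\delta\ln^2w.$$
Hence $0\leq1-e^{\theta_1\eta}\leq C\delta w^{-\theta_1}\ln^2w$. This bound tends to zero uniformly on $e^{s_0}\leq y\leq t$, so it also bounds $|\eta|$ up to a constant.

For $t/2\leq y\leq t$, it follows that
$$|\eta|\leq Cc_2e^{-rt}(t-y)^2\leq Cc_2e^{-ry}.$$
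For $e^{s_0}\leq y\leq t/2$, it follows that $|\eta|\leq L^Ce^{-rt}=o(e^{-ry})$, uniformly. Thus $P_1\in\mathcal P(a,D)$ for small $c_2$.

The variable $\{Y/\sigma(\mathbf X)\}^{1/\theta_0}$ equals $E$ under $P_0$ and $\Psi(E)$ under $P_1$. Here $\Psi(y)=y$ for $y\leq t$, and $\Psi(y)=t\Gamma(y/t)^{1/\theta_0}$ otherwise. For $w=y/t\geq1$, we have $w^{\theta_0}\leq\Gamma(w)\leq w^{\theta_1}$ and $\Psi'(y)=\Gamma(w)^{1/\theta_0-1}w^{\theta_1-1}$. Consequently,
$$|\ln\Psi'(y)|\leq C\delta\ln w\leq C\delta(y-t)/t.$$
Integration by parts gives the Kullback–Leibler divergence of $P_1$ from $P_0$ as
$$\mathrm E\{\Psi(E)-E-\ln\Psi'(E)\}=\int_t^\infty\{\Psi'(y)-1-\ln\Psi'(y)\}e^{-y}\,dy\leq Ce^{-t}\delta^2/t^2.$$
The last step uses $e^v-1-v\leq v^2e^{|v|}$. The divergence between the two sample laws is therefore at most $Cc_2^2$. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $c_2$.

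The coefficients differ by $\delta$. At the target level, $w=\kappa_nL/t\to(2r+1)\kappa>1$, and
$$\Gamma(w)-w^{\theta_0}=\theta_0\int_1^wv^{\theta_0-1}(v^\delta-1)\,dv\asymp\delta.$$
The logarithms of the two quantiles thus differ by an amount of order $\delta$. Lemma 5 gives both lower bounds. ∎
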